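# An Error Formula for Convex Regularization under Power Law Behavior: Choosing Parameter and Penalty without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational regularization with a power of a seminorm as penalty, for example total variation or a weighted $\ell^1$ norm. We assume that the solution has infinite penalty, that the noise is too rough to lie in the data space, and that both enter the Tikhonov functional through power laws with unknown exponents. Then the error in the data space is asymptotically an explicit combination of residual and penalty, up to an additive constant, if and only if the shape of the L-curve varies slowly with the noise level. In this case a rule which uses neither the level, the color nor the distribution of the noise attains the error of the best parameter up to a factor tending to one. We verify the assumptions almost surely for total variation with a class of self-similar random fields, and for $\ell^q$ penalties with diagonal operators and ergodic coefficients. There the rule also finds the best of finitely many penalties. Solution and noise need be neither Gaussian nor independent. In the diagonal model with $1<q\le2$, a dual rule is asymptotically exact for the Bregman reconstruction error when the noise is square summable and the solution has finite penalty but limited smoothness.

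AMS classification scheme numbers: 65J22, 47A52, 60G60, 62G05

## 1. Introduction

We want to solve a linear equation $Ax=y$ from data $y^\delta=y+\delta\xi$. Variational regularization returns the minimizer $x_\alpha^\delta$ of half the squared residual plus $\alpha$ times a penalty $J$. By Bakushinskii's veto [1], no choice of $\alpha$ which ignores $\delta$ converges in the worst case.

Bauer [2] proposed to explain the success of such choices by a Gaussian prior whose variances, like those of the noise, remain unspecified. The decisive object in his analysis is the point where signal and noise intersect. He also showed that, when the two behave alike, a good parameter for one norm of the Hilbert scale is good for the others. Bauer and Reiß [3] then proved that quasi-optimality for spectral cut-off is optimal on average up to a constant. Further results on linear methods are in [4, 5]. For convex penalties, Jin and Lorenz [6] and Kindermann and Raik [7] obtained convergence and rates under restrictions on the noise.

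Asymptotically exact choices are known from unbiased risk estimation and cross-validation [8, 9, 10]. They require uncorrelated noise or information on its covariance, see [11] and, for total variation, [12]. Rules which use only residual and penalty, such as the L-curve and its relatives [13, 14, 15], need no such information. A simplified L-curve rule is known to estimate the error of quadratic Tikhonov regularization up to constants under suitable conditions [16].

We show that, under scaling assumptions, residual and penalty determine the error curve of a nonlinear method to first order:

$$\tfrac12\|Ax_\alpha^\delta-y\|^2\;\sim\;\tfrac{1-\theta}{2}\,\|Ax_\alpha^\delta-y^\delta\|^2+(\kappa-\theta)\,\alpha J+c_\delta .\tag{1}$$

Here $c_\delta$ does not depend on $\alpha$ and absorbs the infinite part of the residual. The numbers $\theta$ and $\kappa$ can be read off the two arms of the L-curve.

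Our basic assumption is a power behavior of solution and noise, each taken separately (Definition 2.1). Under it, (1) holds if and only if the L-curve has a stable shape (Theorem 4.1). Minimizing the right-hand side then gives an asymptotically exact rule without tuning constants (Theorem 5.1). The formula also compares different penalties (Theorem 5.2). The chosen parameter is order optimal in the interpolation norms below the smoothness of the solution (Theorem 5.3), which is a nonlinear counterpart of Bauer's transfer between norms.

Section 6 verifies the assumptions for two classes of random models, under moment and mixing or ergodicity conditions. The simplest instance is total variation denoising of a Brownian path in white noise. There the minimizer of $\alpha(1+\mathrm{TV}(x_\alpha^\delta))$ is almost surely asymptotically as good as the best parameter. To our knowledge no asymptotically exact rule was known for total variation or $\ell^1$ penalties under noise of unknown color and distribution.

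Power behavior forces the solution to have infinite penalty. Solutions of finite penalty are treated only in the diagonal model (Theorem 6.4).

The underlying device, differentiating a minimal energy along a scaling, is classical in the calculus of variations [17]. Scale invariance has been used as a substitute for ground truth, together with a known noise model, in [18]. Here it replaces the noise model.

## 2. Prior Assumptions

Until Section 6 the solution and the error element are fixed and deterministic. All limits refer to $\delta\to0$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio stays between positive constants.

### 2.1. Equation and Penalty

Let $\mathcal Y$ be a real Hilbert space and $A:\mathcal X\to\mathcal Y$ linear and injective. We use injectivity to carry the penalty to the data side. Thus $\mathcal V\subset A\mathcal X$ is a subspace with a seminorm $|\cdot|$, and for some $q\ge1$

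$$J(v)=|v|^q\quad(v\in\mathcal V),\qquad J(v)=\infty\quad(v\notin\mathcal V).$$

We assume that $J$ is lower semicontinuous on $\mathcal Y$. The error element $\xi$ is any linear functional on $\mathcal V$. We observe $\langle y^\delta,v\rangle=\langle y,v\rangle+\delta\langle\xi,v\rangle$ for $v\in\mathcal V$.

### 2.2. Regularization

Dropping the constant $\frac12\|y^\delta\|^2$ from the Tikhonov functional, we put

$$T(\delta,\alpha)=\min_{v\in\mathcal V}\Big\{\tfrac12\|v\|^2-\langle y^\delta,v\rangle+\alpha J(v)\Big\}.\tag{2}$$

The minimizer, which exists by Lemma 3.2, is $y_\alpha^\delta=Ax_\alpha^\delta$. Its penalty and its error are

$$j(\delta,\alpha)=J(y_\alpha^\delta),\qquad E(\delta,\alpha)=\tfrac12\|y_\alpha^\delta-y\|^2 .$$

The functions $T(\delta,\cdot)$ and $j(\delta,\cdot)$ can be computed from the data and describe the L-curve.

### 2.3. The Solution and the Error Element

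We measure solution and noise separately by

$$S(\alpha)=\inf_{v\in\mathcal V}\Big\{\tfrac12\|v-y\|^2+\alpha J(v)\Big\},\qquad N(\delta,\alpha)=\sup_{v\in\mathcal V}\Big\{\delta\langle\xi,v\rangle-\tfrac12\|v\|^2-\alpha J(v)\Big\}.$$

Homogeneity gives

$$N(\delta,\alpha)=\delta^2N(1,\alpha\delta^{q-2}).\tag{3}$$

A function $f$ which is positive near $0$ is *regularly varying with index $\rho$* if $f(a\alpha)/f(\alpha)\to a^\rho$ as $\alpha\to0$, for every $a>0$. We use three standard facts [19, Section 1.5], and their analogues at infinity.

- The convergence is locally uniform in $a$.
- For $\eta>0$ and small $\alpha$ and $a\alpha$ we have $f(a\alpha)/f(\alpha)\le2\max\{a^{\rho+\eta},a^{\rho-\eta}\}$ (Potter).
- We have $\int_0^\alpha f(b)\,db/b\sim f(\alpha)/\rho$ if $\rho>0$, and $\int_\alpha^1f(b)\,db/b\sim f(\alpha)/|\rho|$ if $\rho<0$ (Karamata).

**Definition 2.1 (Power behavior)** *The problem has* power behavior *if*

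- *$S$ is regularly varying with an index $\lambda\in(0,1)$,*
- *$N(1,\cdot)$ is finite and regularly varying with an index $-\nu<0$, where $\nu(q-1)<1$.*

We assume this throughout Sections 3 to 5, and abbreviate

$$\kappa=\frac{2+\nu(2-q)}{\lambda+\nu},\qquad\theta=\kappa\lambda,\qquad\varpi=\kappa(\lambda+\nu)-1-\nu=1-\nu(q-1)>0.\tag{4}$$

**Remark**
The first condition implies $J(y)=\infty$ and the second implies $\xi\notin\mathcal Y$. This is the oversmoothing situation [20]. It is the usual one for random solutions: a draw from the Gaussian prior of [2] has infinite Cameron–Martin norm almost surely. There is also evidence that natural images have infinite total variation [21].

## 3. First Considerations

Inserting $y_\alpha^\delta$ into the definition of $S$ gives

$$S(b)\le E(\delta,\alpha)+b\,j(\delta,\alpha)\qquad\text{for all }b>0.\tag{5}$$

### 3.1. The Intersection Point

**Lemma 3.1** *For small $\delta$ there is a unique $\alpha_\delta$ with $S(\alpha_\delta)=N(\delta,\alpha_\delta)=:g_\delta$. We have $\alpha_\delta\to0$, $\alpha_\delta\delta^{q-2}\to0$ and $\alpha_\delta=o(g_\delta)$. For all $t,a>0$*

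$$\frac{S(a\alpha_\delta)}{g_\delta}\to a^\lambda,\qquad\frac{N(t\delta,a\alpha_\delta)}{g_\delta}\to t^{\kappa(\lambda+\nu)}a^{-\nu},\qquad\frac{\alpha_{t\delta}}{\alpha_\delta}\to t^\kappa,\qquad\frac{g_{t\delta}}{g_\delta}\to t^\theta.\tag{6}$$

**Proof**
The function $S$ is concave and nondecreasing with $S(0+)=0$. It is strictly increasing near $0$, and $S(\alpha)/\alpha\to\infty$. The function $N(\delta,\cdot)$ is convex, nonincreasing and unbounded near $0$, and $N(\delta,\alpha)\le\delta N(1,\alpha)$ for $\delta\le1$. This gives existence, uniqueness, $\alpha_\delta\to0$ and $\alpha_\delta=o(g_\delta)$.

If $\alpha_\delta\delta^{q-2}\ge c$ along a sequence, then $g_\delta\ge\alpha_\delta\ge c\delta$, whereas (3) gives $g_\delta=O(\delta^2)$. Hence $\alpha_\delta\delta^{q-2}\to0$.

The first two limits in (6) now follow from (3) and regular variation. The two monotone limit functions cross at $a=t^\kappa$, which gives the other two. ∎

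### 3.2. Rescaling

Put $g(\delta,\alpha)=\max\{S(\alpha),N(\delta,\alpha)\}\ge g_\delta$. To *rescale at* $(\delta,\alpha)$ means to replace $\|\cdot\|^2$, $J$, $\xi$ by $\|\cdot\|^2/g$, $\alpha J/g$, $\delta\xi/g$, where $g=g(\delta,\alpha)$. The parameters $(t,a)$ of the rescaled problem correspond to $(t\delta,a\alpha)$. We mark its functions by a bar, and write $\bar N(b)=N(\delta,b\alpha)/g$.

Fix $\nu'>\nu$ with $\nu'(q-1)<1$. For all small $\delta$ and $\alpha$

$$\bar S(1)\le1,\qquad\bar N(b)\le2b^{-\nu'}\quad(0<b\le1).\tag{7}$$

For $\alpha\le\alpha_\delta$ this is Potter's bound. For $\alpha>\alpha_\delta$ it follows by monotonicity.

**Lemma 3.2** *The minimum in (2) is attained at a unique point. In a rescaled problem let $v$ be the minimizer at $(t,a)$, let $w$ be the minimizer at $(0,1)$, and put $\ell(t,a)=\langle\xi,v-w\rangle$. Then $\bar E$, $\bar\jmath$ and $\ell$ are bounded and equicontinuous on compact subsets of $[0,\infty)\times(0,\infty)$, uniformly for small $\delta$ and $\alpha$. The function*

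$$F(t,a)=\min_{v}\Big\{\tfrac12\|v-y\|^2-t\langle\xi,v-w\rangle+aJ(v)\Big\}$$

*is concave and continuously differentiable, with*

$$\partial_tF=-\ell,\qquad\partial_aF=\bar\jmath,\qquad\bar E=F-t\,\partial_tF-a\,\partial_aF.\tag{8}$$

**Proof**
Inserting $\pm z/K$ into the definition of $\bar N(b)$ gives, for all $K,b>0$,

$$|\langle\xi,z\rangle|\le K\bar N(b)+\frac{\|z\|^2}{2K}+bK^{1-q}J(z).\tag{9}$$

Together with (7) this has two consequences.

(a) For each $\eta>0$ we have $|\langle\xi,z\rangle|\le\eta(\|z\|^2+J(z))+C_\eta$. To see this, take $K$ large and then $b$ small.

(b) If $\|z\|\le h\le1$, then $|\langle\xi,z\rangle|\le Ch^c(1+J(z))$ for some $c>0$. To see this, take $K=h$ and $b=h^m$ with $q-1<m<1/\nu'$.

Choose $w_0$ with $\frac12\|w_0-y\|^2+J(w_0)\le2$. By (a) with $z=v-w_0$, the functional is bounded below. Moreover, every $v$ which does at least as well as $w_0$ satisfies $\|v-y\|^2+J(v)\le C$. A minimizing sequence is Cauchy in $\mathcal Y$ by the parallelogram identity. Its limit is a minimizer by lower semicontinuity and (b). Strict convexity gives uniqueness, and the bounds on $\bar E,\bar\jmath,\ell$ follow.

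Let $v,v'$ be the minimizers at $(t,a),(t',a')$. Each functional exceeds its minimum by at least $\frac12\|v-v'\|^2$ at the other point. Adding the two inequalities gives

$$\|v-v'\|^2\le(t'-t)\langle\xi,v'-v\rangle+(a'-a)(J(v)-J(v'))\le C(|t-t'|+|a-a'|).$$

So $\bar E$ is equicontinuous, and so is $\ell$ by (b). For $\bar\jmath$ we use

$$a(\bar\jmath-\bar\jmath\,')\le\bar E'-\bar E-t(\ell'-\ell)$$

and the same inequality with the two points exchanged.

Finally, $F$ is an infimum of affine functions and has the continuous supergradient $(-\ell,\bar\jmath)$. This gives (8). ∎

In particular $j=\partial_\alpha T$ is continuous and nonincreasing in $\alpha$.

## 4. The Error Formula

In (8) only the derivative with respect to the noise level cannot be observed. If a change of $\delta$ merely rescales the L-curve, this derivative can be traded for one with respect to $\alpha$. This leads to

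$$\widehat E(\delta,\alpha)=(1-\theta)\,T(\delta,\alpha)+(\kappa-1)\,\alpha j(\delta,\alpha),\tag{10}$$

which is the right-hand side of (1) up to a constant.

**Definition 4.1 (Stable shape)** *The* shape *at noise level $\delta$ is*

$$\Psi_\delta(a)=\frac{T(\delta,a\alpha_\delta)-T(\delta,\alpha_\delta)}{g_\delta}.$$

*It is* stable *if $\Psi_{t\delta}(a)-\Psi_\delta(a)\to0$ for all $t,a>0$. This holds in particular if $\Psi_\delta$ converges pointwise.*

**Theorem 4.1** *Assume power behavior. The shape is stable if and only if there are numbers $c_\delta$ such that*

$$\frac{\widehat E(\delta,\alpha)+c_\delta}{E(\delta,\alpha)}\to1\qquad\text{as }(\delta,\alpha)\to(0,0).$$

No relation between $\alpha$ and $\delta$ is imposed here. We first treat the two arms of the curve, where the shape plays no role.

### 4.1. Results without shape assumption

**Lemma 4.2** *Let $(\delta,\alpha)\to(0,0)$ along a sequence, and write $g=g(\delta,\alpha)$ and $T_0=T(\delta,\alpha_\delta)$.*

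1. *If $\alpha/\alpha_\delta\to\infty$, then $g/g_\delta\to\infty$, $\ \alpha j\sim\lambda g$, $\ E\sim(1-\lambda)g$ and $T-T_0\sim g$.*
2. *If $\alpha/\alpha_\delta\to0$, then $g/g_\delta\to\infty$, $\ \alpha j\sim\nu g$, $\ E\sim\varpi g$ and $T-T_0\sim-g$.*
3. *If $\alpha\asymp\alpha_\delta$, then $g\asymp\alpha j\asymp E\asymp g_\delta$ and $T-T_0=O(g_\delta)$.*

**Proof**
The claims on $g/g_\delta$ follow from (6) and monotonicity. In the first two cases we rescale at $(\delta,\alpha)$. Let $(E_*,j_*,\ell_*)$ be any limit point of $(\bar E,\bar\jmath,\ell)$ at $t=a=1$.

*Case 1.* Here $g=S(\alpha)$. For each $b$ we have $\bar S(b)\to b^\lambda$, and eventually $\bar N(b)\le g_\delta/g\to0$. So (9), with $K$ large and then $b$ small, gives $\ell_*=0$. Since $F(1,1)\le\bar S(1)=1$, we get $E_*+j_*\le1$. By (5) we have $b^\lambda\le E_*+bj_*$ for all $b$. This line is therefore the tangent to $b^\lambda$ at $b=1$, so $j_*=\lambda$ and $E_*=1-\lambda$.

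*Case 2.* Here $g=N(\delta,\alpha)$, $\bar N(b)\to b^{-\nu}$ and $\bar S(1)\to0$. Hence $\|w-y\|\to0$ and $|w|\to0$. For bounded $\|z\|$ and $|z|$, the functional defining $F(1,1)$ takes at $w+z$ the value

$$\tfrac12\|z\|^2-\langle\xi,z\rangle+J(z)+o(1).$$

The maximizer for $\bar N(1)$ is bounded, by the proof of Lemma 3.2 with $y=0$. It follows that $\ell_*-E_*-j_*=1$. Inserting $s(v-w)$ into $\bar N(b)$ gives

$$s\ell_*-s^2E_*-bs^qj_*\le b^{-\nu}\qquad(s,b>0),$$

with equality at $s=b=1$. Differentiating there yields $j_*=\nu$ and $\ell_*=2E_*+q\nu$. Hence $E_*=\varpi$.

*Case 3.* The upper bounds follow from Lemma 3.2, rescaling at $(\delta,\alpha_\delta)$. Case 1 holds along every sequence, so for each $\eta>0$ there is a $K$ with

$$|b\,j(\delta,b)-\lambda S(b)|\le\eta S(b)\qquad\text{for }K\alpha_\delta\le b\le1/K,\ \ \delta\le1/K.$$

Since $j$ is nonincreasing, this gives $\alpha j\ge cg_\delta$. By (5) with $b=\eta\alpha_\delta$ we have $E\ge(\eta^\lambda-C\eta+o(1))g_\delta$. The factor is positive for small $\eta$.

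It remains to evaluate $T-T_0=\int_{\alpha_\delta}^\alpha j(\delta,b)\,db$ in the first two cases. In Case 1 the interval up to $K\alpha_\delta$ contributes $O(g_\delta)=o(g)$. By the last display and Karamata's theorem the rest is $(1+O(\eta)+o(1))S(\alpha)$. In Case 2 we split at $\alpha_\delta/K$ and argue in the same way with $b\,j\sim\nu N(\delta,b)$ and (3). ∎

Every sequence has a subsequence belonging to one of the three cases. Therefore, uniformly for small $\delta$ and $\alpha$,

$$\alpha j(\delta,\alpha)\asymp E(\delta,\alpha)\asymp g(\delta,\alpha),\qquad|T(\delta,\alpha)-T(\delta,\alpha_\delta)|\le Cg(\delta,\alpha).\tag{11}$$

We also have $(1-\theta)+(\kappa-1)\lambda=1-\lambda$ and $(\theta-1)+(\kappa-1)\nu=\varpi$. So in Cases 1 and 2

$$\widehat E(\delta,\alpha)-\widehat E(\delta,\alpha_\delta)\sim E(\delta,\alpha).\tag{12}$$

### 4.2. Results with shape assumption

**Proof of Theorem 4.1**
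Put $\Delta=\widehat E-E$. The asserted formula is equivalent to

$$\Delta(\delta,\alpha)-\Delta(\delta,\alpha_\delta)=o(g_\delta)\qquad\text{whenever }\alpha\asymp\alpha_\delta.\tag{13}$$

Indeed, it implies (13) by Case 3. Conversely, (13), Case 3 and (12) give it with $c_\delta=-\Delta(\delta,\alpha_\delta)$.

Let $\delta_n\to0$ and rescale at $(\delta_n,\alpha_{\delta_n})$. By Lemma 3.2 and the Arzelà–Ascoli theorem, a subsequence of the functions $F$ converges to some $\Phi$, locally uniformly together with the first derivatives. The difference between $F(t,a)$ and $T(t\delta_n,a\alpha_{\delta_n})/g_{\delta_n}$ does not depend on $a$. So (6) gives

$$\Psi_{t\delta_n}(a)\to\Psi(t,a):=t^{-\theta}\big(\Phi(t,at^\kappa)-\Phi(t,t^\kappa)\big).$$

By (8) and (10), up to a term independent of $a$,

$$\frac{\Delta(t\delta_n,a\alpha_{\delta_n})}{g_{\delta_n}}=\big(t\,\partial_tF+\kappa a\,\partial_aF-\theta F\big)(t,a).$$

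Using (6) again and the chain rule, we get, locally uniformly in $a$,

$$\frac{\Delta(t\delta_n,a\alpha_{t\delta_n})-\Delta(t\delta_n,\alpha_{t\delta_n})}{g_{t\delta_n}}\to t\,\partial_t\Psi(t,a).$$

Stability says that every limit $\Psi$ obtained in this way is independent of $t$. Condition (13) says that every such limit has $\partial_t\Psi=0$. These statements are the same. ∎

## 5. Parameter Choice Strategies

### 5.1. The Parameter

**Definition 5.1 (Scaling rule)** *Write $j(\alpha)$ and $T(\alpha)$ for the observed functions.*

- *Let $\alpha_0$ minimize $\alpha(1+j(\alpha))$ over $(0,1]$. Put $\alpha_-=\alpha_0^2$ and $\alpha_+=\sqrt{\alpha_0}$.*
- *Put*
$$\hat\lambda=1-\log_2\frac{j(\alpha_+)}{j(2\alpha_+)},\qquad\hat\nu=\log_2\frac{j(\alpha_-)}{j(2\alpha_-)}-1,$$
*and compute $\hat\kappa$ and $\hat\theta$ from (4).*
- *Let $\hat\alpha$ minimize $(1-\hat\theta)T(\alpha)+(\hat\kappa-1)\alpha j(\alpha)$ over $[\alpha_-,\alpha_+]$.*

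**Theorem 5.1** *Assume power behavior. Then the rule is well defined for small $\delta$, and*

$$\hat\alpha\asymp\alpha_\delta,\qquad E(\delta,\hat\alpha)\asymp\inf_{\alpha>0}E(\delta,\alpha)\asymp g_\delta.$$

*If moreover the shape is stable, then*

$$\frac{\|Ax^\delta_{\hat\alpha}-y\|}{\inf_{\alpha>0}\|Ax_\alpha^\delta-y\|}\to1.$$

**Proof**
By (11), the continuous function $\alpha(1+j)$ tends to infinity as $\alpha\to0$ and is $O(g_\delta)$ at $\alpha_\delta$. So $\alpha_0$ exists, tends to $0$, and satisfies $g(\delta,\alpha_0)=O(g_\delta)$. Lemma 4.2 gives $\alpha_0\asymp\alpha_\delta$.

Consequently $\alpha_+$ belongs to Case 1 and $\alpha_-$ to Case 2. Regular variation gives $\hat\lambda\to\lambda$ and $\hat\nu\to\nu$.

By (11), the increment of the minimized function from $\alpha_\delta$ to $\alpha$ is

$$\widehat E(\delta,\alpha)-\widehat E(\delta,\alpha_\delta)+o(g(\delta,\alpha)),$$

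uniformly on $[\alpha_-,\alpha_+]$. By (12) it is eventually positive in Cases 1 and 2. Hence $\hat\alpha\asymp\alpha_\delta$.

Let $\alpha^*$ attain $\inf_\alpha E$ up to a factor $1+\delta$. For $\alpha\ge\alpha_+$, (5) and the monotonicity of $j$ give

$$E(\delta,\alpha)\ge S(\alpha_+)-\alpha_+j(\alpha_+)\sim(1-\lambda)S(\alpha_+),$$

which is of larger order than $g_\delta$. For $\alpha\le\alpha_+$ we have (11). So the infimum is of order $g_\delta$, the point $\alpha^*$ exists, and $\alpha^*\asymp\alpha_\delta$.

Minimality now gives $\widehat E(\delta,\hat\alpha)\le\widehat E(\delta,\alpha^*)+o(g_\delta)$. For a stable shape, (13) turns this into $E(\delta,\hat\alpha)\le E(\delta,\alpha^*)+o(g_\delta)$. ∎

### 5.2. The Penalty

The constant $c_\delta$ can be taken to be the same for different penalties. We distinguish their quantities by an index $i$.

**Theorem 5.2** *Let $J_1,\dots,J_m$ have power behavior and stable shape. Assume that each $g^i_\delta/g^1_\delta$ has a finite positive limit, and that each*

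$$\big(T_i(\delta,\alpha^i_\delta)-T_1(\delta,\alpha^1_\delta)\big)/g^1_\delta$$

*has a finite limit. Let $\hat\imath$ minimize $(1-\hat\theta_1)T_i(\hat\alpha_i)+(\hat\kappa_i-1)\hat\alpha_ij_i(\hat\alpha_i)$. Then*

$$E_{\hat\imath}(\delta,\hat\alpha_{\hat\imath})\sim\min_i\inf_{\alpha>0}E_i(\delta,\alpha).$$

**Proof**
By (6), all $\theta_i$ are equal to one number $\theta$. Let $\delta_n\to0$ and put

$$R_n(t,a,b)=\big(T_i(t\delta_n,a\alpha^i_{\delta_n})-T_1(t\delta_n,b\alpha^1_{\delta_n})\big)/g^1_{\delta_n}.$$

This equals $(g^i_{\delta_n}/g^1_{\delta_n})F_i(t,a)-F_1(t,b)+c_nt$ for some number $c_n$. The sequence $c_n$ is bounded because $R_n(1,1,1)$ is. So a subsequence of $R_n$ converges, with its first derivatives, to some $R$.

By assumption and (6), $t^{-\theta}R(t,t^{\kappa_i},t^{\kappa_1})$ is constant. By (8) and (10), its derivative at $t=1$ is the limit of

$$\big(\Delta_i(\delta_n,\alpha^i_{\delta_n})-\Delta_1(\delta_n,\alpha^1_{\delta_n})\big)/g^1_{\delta_n}.$$

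This quotient therefore tends to zero.

We combine this with (13) and with $T_i(\hat\alpha_i)-T_1(\alpha_\delta^1)=O(g^1_\delta)$. The minimized quantity then equals $E_i(\delta,\hat\alpha_i)+o(g^1_\delta)$ plus a term independent of $i$. Theorem 5.1 completes the proof. ∎

### 5.3. Other Norms

A lower semicontinuous seminorm $\|\cdot\|_*:\mathcal Y\to[0,\infty]$ is *of class* $\vartheta\in(0,1)$ if for all $0<\tau\le1$

$$\|v\|_*\le C\tau^{-\vartheta}(\|v\|+\tau|v|),\qquad\inf_{z\in\mathcal V}(\|v-z\|+\tau|z|)\le C\tau^\vartheta\|v\|_*.\tag{14}$$

All real interpolation norms of order $\vartheta$ between $\mathcal Y$ and $\mathcal V$ have this property [22]. In particular this holds for the intermediate norms of a Hilbert scale.

**Theorem 5.3** *Assume power behavior. For every seminorm of class $\vartheta<q\lambda/(q\lambda+2-2\lambda)$*

$$\|y^\delta_{\hat\alpha}-y\|_*\asymp\inf_{\alpha>0}\|y_\alpha^\delta-y\|_* .$$

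**Proof**
Put $\tau=g_\delta^{1/2}(\alpha_\delta/g_\delta)^{1/q}\to0$. We show that both sides are of order $\tau^{-\vartheta}g_\delta^{1/2}$.

*Upper bound.* Choose $\lambda'<\lambda$ with $c=(1-\vartheta)\lambda'/2-\vartheta(1-\lambda')/q>0$. Let $w_i$ be the noise-free minimizer at $2^{-i}\alpha_\delta$. Potter's bound gives

$$\|w_i-y\|\le Cg_\delta^{1/2}2^{-i\lambda'/2},\qquad\tau|w_i|\le Cg_\delta^{1/2}2^{i(1-\lambda')/q}.$$

Applying (14) with $\tau2^{-i(\lambda'/2+(1-\lambda')/q)}$ yields $\|w_{i+1}-w_i\|_*\le C2^{-ci}\tau^{-\vartheta}g_\delta^{1/2}$. Summation and lower semicontinuity bound $\|y-w_0\|_*$ as required. The same bound for $\|y^\delta_{\hat\alpha}-w_0\|_*$ follows from (14), (11) and $\hat\alpha\asymp\alpha_\delta$.

*Lower bound.* Suppose that $v=y^\delta_{a\alpha_\delta}$ satisfies $\|v-y\|_*=o(\tau^{-\vartheta}g_\delta^{1/2})$ along a sequence. Rescale at $(\delta,\alpha_\delta)$. By (14) we can write $v-y=z_1+z_2$ with $\|z_1\|\to0$ and $|z_2|\to0$. After passing to a subsequence there are two cases.

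*Case 1: $a$ is bounded below.* Then $J(v)$ is bounded. From $\bar S(b)\le\frac12\|z_1\|^2+bJ(v-z_2)$ we get $b^\lambda\le Cb$ for all $b$, which is false.

*Case 2: $a\to0$.* By Lemma 4.2, $\bar E\to\infty$ and $aJ(v)=O(\bar E)$. Comparing the minimizer $v$ with $v-z_2$ gives

$$\bar E\le\tfrac12\|z_1\|^2+\langle\xi,z_2\rangle+a\big(J(v-z_2)-J(v)\big).$$

The last term is at most $Ca(1+J(v))|z_2|=o(\bar E)$. By (9) with $K=4$ and $b=1$, the middle term is at most $(\frac14+o(1))\bar E$. This is a contradiction. ∎

## 6. Random Solutions and Random Noise

We now verify the assumptions for almost every realization in two classes of models. Solution and noise may depend on each other.

### 6.1. Total Variation and Higher Order Penalties

Let $Q=(0,1)^d$, $\mathcal Y=L^2(Q)$, $r\in\mathbb N$, $1\le q\le2$ and

$$J(v)=\int_Q|\nabla^rv|^q .$$

For $q=1$ this means the total variation of the measure $\nabla^rv$. The case $r=q=1$ is total variation denoising. The case $d=q=1$, $r=2$ is numerical differentiation with the total variation of $x=y'$ as penalty.

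Let $y:\mathbb R^d\to\mathbb R$ and $W:\mathbb R^d\to\mathbb R^d$ be continuous random fields. The noise is $\xi=\operatorname{div}W$. On a box $B$ it acts on $u\in BV(B)$ by

$$\langle\xi,u\rangle_B=\int_{\partial B}u\,W\cdot n-\int_BW\cdot\nabla u.$$

This expression is additive under partitions of $B$ into boxes. We consider $Z=(y,W)$ modulo polynomials of degree less than $r$ in $y$ and modulo constants in $W$. On cubes we use the quotient of the supremum norm. We assume:

- **(A1)** The law of $Z$ is invariant under translations and under $Z\mapsto Z^L=(L^Hy(\cdot/L),L^{1-H_0}W(\cdot/L))$ for all $L>0$. Here $0<H<r$ and $0<H_0<1$.
- **(A2)** On $Q$, the norm of $Z$ and some Hölder seminorm $[W]$ have all moments. Neither $\nabla^ry$ nor $\operatorname{div}W$ vanishes on $Q$ almost surely.
- **(A3)** There is a $c>0$ such that $|\operatorname{Cov}(f(Z),f(Z(\cdot+z)))|\le C_B|z|^{-c}$ for every cube $B$ and every 1-Lipschitz function $f$ of $Z|_B$ with $|f|\le1$.

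**Theorem 6.1** *Under (A1)–(A3) the problem almost surely has power behavior and stable shape, with*

$$\lambda=\frac{2H}{2H+q(r-H)},\qquad\nu=\frac{2H_0}{qr-(2-q)H_0},\qquad\theta=\frac{2H}{H+H_0}.$$

*Any finitely many pairs $(r,q)$ satisfying these assumptions also satisfy those of Theorem 5.2.*

The proof uses the comparison of free and fixed boundary values known from stochastic homogenization [23].

**Proof**
Let $\bar y=\varphi*y$, where $\varphi$ is smooth, is supported in the unit ball and reproduces polynomials of degree less than $r$. For several penalties we use the largest $r$. For $s\in\{0,1\}$, $t\in\mathbb R$, $a>0$ and an open box $B$ made of unit lattice cubes, put

$$\mathcal F_B(u)=\tfrac12\int_B|u-s(y-\bar y)|^2-t\langle\xi,u\rangle_B+a\int_B|\nabla^r(u+s\bar y)|^q.$$

Let $G(B)$ be its infimum, and $G^0(B)$ the infimum over those $u$ which vanish near $\partial B$. Both are functions of $Z$ on a neighborhood of $B$. Restriction shows that $G$ is superadditive. Extension by zero shows that $G^0$ is subadditive.

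*Step 1: Bounds on unit cubes.* Write $\mathcal F_B(u)=\sum_P\mathcal F(u;P)$ as a sum over half-open unit cubes $P$, and put $\mathcal E(u;P)=\int_{P\cap B}(u^2+|\nabla^ru|^q)$.

On $P$, the $L^q$ norms of the derivatives of order less than $r$ are bounded by $C(\|u\|_{L^2}+\|\nabla^ru\|_{L^q})$. In particular $\|u\|_{BV(P)}\le C(1+\mathcal E(u;P))$. Let $\beta$ be the Hölder exponent in (A2). Mollifying $W$ at width $h\le1$ gives

$$|\langle\xi,u\rangle_P|\le C[W]\big(h^{\beta-1}\|u\|_{L^2(P)}+h^\beta(1+\mathcal E(u;P))\big).$$

We take for $h$ a small multiple of $(1+[W])^{-1/\beta}$ and obtain

$$C^{-1}\mathcal E(u;P)-X_P\le\mathcal F(u;P)\le C\mathcal E(u;P)+X_P.\tag{15}$$

Here $X_P=C(1+\|Z\|+[W])^C\ge1$, with both norms taken on the tripled cube. These variables are stationary and have all moments. In particular $|G(B)|,|G^0(B)|\le\sum_PX_P$.

*Step 2: Boundary values.* Let $B_M=(0,M)^d$ with $M\ge16$, and put $k=\lfloor\sqrt M\rfloor$. Choose $u$ with $\mathcal F_{B_M}(u)\le G(B_M)+1$. By (15), $\sum_P\mathcal E(u;P)\le C\sum_PX_P$. One of the $k$ outermost layers of unit cubes carries at most a fraction $1/k$ of the left-hand sum.

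Let $\chi$ be a cut-off function which is $1$ inside this layer and $0$ outside. We choose it constant near both faces of the layer, with derivatives up to order $r$ bounded by $C$. On the layer, Leibniz' rule gives $\mathcal E(\chi u;P)\le C(1+\mathcal E(u;P))$. Outside it, (15) gives $\mathcal F(0;P)\le\mathcal F(u;P)+2X_P$. Testing with $\chi u$ therefore yields

$$G^0(B_M)-G(B_M)\le\frac Ck\sum_PX_P+C\sum_{P\text{ in the }k\text{ layers}}X_P .$$

Hence $\mathbb E\,(G^0(B_M)-G(B_M))\le CM^{d-1/2}$.

*Step 3: Correlations.* Fix $M$. On the set where $\|Z\|+[W]\le R$ near $B_M$, (15) allows us to restrict both infima to $\sum_P\mathcal E(u;P)\le CR^C$. So on this set $G(B_M)$ and $G^0(B_M)$ are bounded by $CR^C$ and are Lipschitz in $Z$ with constant $CR^C$.

Extend them from this set with the same bounds. By (A2), this changes them by $O(1/R)$ in $L^2$. By (A3), the covariance of either function with its translate by $z$ is therefore $O(R^{2C}|z|^{-c}+1/R)$. Choosing $R$ as a small power of $|z|$ shows that it decays like a power of $|z|$.

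*Step 4: The limit.* For integer $L$ let $\Phi_L(s,t,a)=L^{-d}G(B_L)$, computed from $Z^L$. Tile $B_L$ by translates of $B_M$ and $O(ML^{d-1})$ remaining unit cubes. Superadditivity and subadditivity bound $\Phi_L$ from below and above by sums over the tiles. By Step 3, these bounds differ from $M^{-d}\mathbb EG(B_M)$ and $M^{-d}\mathbb EG^0(B_M)$ by $O(L^{-c'})$ in $L^1$, for some $c'>0$.

Along $L_i=\lceil e^{\sqrt i}\rceil$ these errors are summable, so they tend to zero almost surely. Letting $M\to\infty$ and using Step 2, we find that $\Phi_{L_i}$ converges almost surely to a deterministic $\Phi$ with

$$\mathbb EG(B_1)\le\Phi\le\mathbb EG^0(B_1).$$

By concavity in $(t,a)$ the convergence is almost surely locally uniform. By (A2), the left inequality gives $\Phi(1,0,1)>0$. The right one gives $\Phi(0,1,a_0)<0$ for some small $a_0$.

*Step 5: Scaling.* Put $\delta=tL^{-H-H_0}$ and $\alpha=aL^{-2H-q(r-H)}$. The substitution $v=L^{-H}\tilde v(L\,\cdot)$ gives

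$$S(\alpha)=L^{-2H}\Phi_L(1,0,a),\qquad N(\delta,\alpha)=-L^{-2H}\Phi_L(0,t,a),$$

$$T(\delta,\alpha)=L^{-2H}\Phi_L(1,t,a)+\text{a term independent of }a,r,q.$$

Since $L_{i+1}/L_i\to1$, the first two identities and (3) yield $S(\alpha)\sim c_1\alpha^\lambda$ and $N(1,\alpha)\sim c_0\alpha^{-\nu}$ with $c_0,c_1>0$. The condition $\nu(q-1)<1$ amounts to $H_0<r$. So we have power behavior.

It follows that $\alpha_\delta$ and $g_\delta$ are asymptotic to positive multiples of $\delta^\kappa$ and $\delta^\theta$, where $\kappa=(2H+q(r-H))/(H+H_0)$. Given $\delta$, choose $L=L_i$ such that $t\to1$. The third identity then shows that $\Psi_\delta(a)$ and the quotients in Theorem 5.2 converge. ∎

**Remark**
For $d=r=1$ we may take Brownian motions for $y$ and $W$, for instance independent ones. Then $\xi$ is white noise, $H=H_0=\frac12$ and $\theta=1$. For total variation, Theorem 4.1 becomes

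$$\|y_\alpha^\delta-y\|^2\sim\alpha\,\mathrm{TV}(y_\alpha^\delta)+c_\delta .$$

Since $\alpha_0\asymp\alpha_\delta=o(g_\delta)$, the first step of the rule is already asymptotically exact.

Non-Gaussian examples in any dimension are the random wavelet expansions of the type used in [24],

$$y=\int\rho^H\phi\Big(\frac{\cdot-\zeta}\rho\Big)\Lambda(d\zeta,d\rho),\qquad W=\int\rho^{1-H_0}\psi\Big(\frac{\cdot-\zeta}\rho\Big)\Lambda'(d\zeta,d\rho).$$

Here $\phi,\psi$ are smooth and compactly supported, with $\phi\ne0$ and $\operatorname{div}\psi\neq0$, and Taylor polynomials are subtracted for $\rho>1$. The random measures $\Lambda,\Lambda'$ are Gaussian or compensated Poisson with intensity $\rho^{-d-1}d\zeta\,d\rho$, and are equal or independent. Kolmogorov's criterion gives the moments in (A2). Discarding $\rho>R$ changes $Z|_B$ by a negative power of $R$ in $L^2$ and makes cubes at distance $CR$ independent. This gives (A3).

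White noise in dimension $d\ge2$ is not covered by (A1).

### 6.2. Diagonal Operators

We now take the setting of [2] without its Gaussian and independence assumptions. In an orthonormal basis let

$$A=\operatorname{diag}\sigma(k),\qquad x_k=\gamma(k)U_k,\qquad\xi_k=\varepsilon(k)V_k,\qquad J(v)=\sum_k\omega(k)|v_k|^q,$$

where $1\le q\le2$ and $\mathcal X$ consists of the formal series with $Ax\in\ell^2$. The sequence $Z_k=(U_k,V_k)$ is stationary and ergodic, and neither component is almost surely zero.

The functions $\Gamma=\sigma\gamma$, $\varepsilon$ and $\omega$ are positive, continuous and regularly varying at infinity, with indices $-\beta_1$, $-\beta_0$ and $\mu$. We assume $\mu_i=\mu+(2-q)\beta_i>0$ for $i=0,1$, and put

$$\lambda_*=\frac{2\beta_1-1}{\mu_1},\qquad\nu_*=\frac{1-2\beta_0}{\mu_0}.$$

**Lemma 6.2** *Let $\mathbb E|Z_1|^m<\infty$. Almost surely the following holds for all real sequences $n\to\infty$ and all functions $f_n$. If $f_n$ converges locally uniformly on $(0,\infty)\times\mathbb R^2$ to a continuous $f$, and*

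$$|f_n(\tau,z)|\le C(1+|z|)^m\min\{\tau^{c-1},\tau^{-c-1}\}\qquad(\tau\ge1/n)$$

*for some $C,c>0$, then $\frac1n\sum_kf_n(k/n,Z_k)\to\int_0^\infty\mathbb Ef(\tau,Z_1)\,d\tau$.*

**Proof**
We apply the ergodic theorem to a countable dense family of test functions. It shows that the point masses $1/n$ at $(k/n,Z_k)$ converge vaguely to the product of $d\tau$ and the law of $Z_1$. It also gives $\sum_{k\le K}(1+|Z_k|)^m\le CK$. Summing over dyadic blocks, the terms with $k/n\notin[1/R,R]$ therefore contribute $O(R^{-c})$. Among the others, those with $|Z_k|>R'$ contribute at most $C_R\,\mathbb E[(1+|Z_1|)^m;|Z_1|>R']+o(1)$. Let $R'\to\infty$ and then $R\to\infty$. ∎

**Theorem 6.3** *Let $0<\lambda_*<1$ and $\nu_*>0$. Assume $\mathbb E|Z_1|^{2+(2-q)\varrho}<\infty$ for some $\varrho>\nu_*$ with $\varrho(q-1)\le1$. Then the problem almost surely has power behavior, with $\lambda=\lambda_*$ and $\nu=\nu_*$, and stable shape. Any finitely many such penalties satisfy the assumptions of Theorem 5.2.*

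**Proof**
Put $h(z,b)=\min_v\{\frac12(v-z)^2+b|v|^q\}$ and $h^*(z,b)=\frac12z^2-h(z,b)$. Both are multiplied by $c^2$ under $(z,b)\mapsto(cz,c^{2-q}b)$, and

$$0\le h\le\min\{z^2,b|z|^q\},\qquad0\le h^*\le z^2\min\{1,(|z|^{2-q}/b)^\varrho\}.$$

For $q=1$ the last bound follows from $h^*=\frac12(|z|-b)_+^2$. For $q>1$ it follows from $h^*\le|z|(|z|/b)^{1/(q-1)}$. The functions $S$, $N$ and $-T$ are sums over the coordinates of $h$, $h^*$ and $h^*$ respectively.

For large real $n$ put

$$\delta=\Gamma(n)/\varepsilon(n),\qquad\alpha'=\Gamma(n)^{2-q}/\omega(n),\qquad g'=n\Gamma(n)^2 .$$

Since $\beta_1>\frac12>\beta_0$, this covers all small $\delta$. Lemma 6.2 gives

$$\frac{S(a\alpha')}{g'}\to\int_0^\infty\mathbb Eh(\tau^{-\beta_1}U_1,a\tau^\mu)\,d\tau=c_1a^{\lambda_*},$$

$$\frac{N(\delta,a\alpha')}{g'}\to\int_0^\infty\mathbb Eh^*(\tau^{-\beta_0}V_1,a\tau^\mu)\,d\tau=c_0a^{-\nu_*},$$

with $c_0,c_1>0$. The required envelopes come from the bounds above and Potter's bound. For $\tau\le1$ their exponents are $\mu-q\beta_1$ and $-2\beta_0$, which exceed $-1$. For $\tau\ge1$ they are $-2\beta_1$ and $-2\beta_0-\varrho\mu_0$, which are less than $-1$.

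As $N$ is finite, $\sum\xi_kv_k$ converges absolutely on $\mathcal V$. The two limits and (3) give power behavior. They also show that $\alpha_\delta/\alpha'$ and $g_\delta/g'$ converge to positive numbers.

Finally, consider the difference of two values of $T$ at the same $\delta$, for the same penalty or for two different ones. Its $k$-th term is both a difference of values of $h$ and a difference of values of $h^*$. For $k\le n$ we use the bound $b|z|^q$ on $h$, and for $k>n$ the bound on $h^*$. This gives the same envelopes as before. By Lemma 6.2, the difference divided by $g'$ converges whenever both normalized parameters converge in $(0,\infty)$. Both remaining claims follow. ∎

### 6.3. The Reconstruction Error

We keep the diagonal model but let $1<\lambda_*<2$ and $-1<\nu_*<0$. If $\mathbb E|Z_1|^2<\infty$, then almost surely $J(y)<\infty$ and $\xi\in\mathcal Y$. This is the classical setting of regularization theory.

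With $v=y_\alpha^\delta$ and the subgradient $p=(y^\delta-v)/\alpha$, put

$$D=J(y)-J(v)-\langle p,y-v\rangle,\qquad j^\circ=\tfrac12\|p\|^2,\qquad T^\circ=-J(v)-\alpha j^\circ .$$

Thus $D$ is the Bregman distance between $x$ and $x_\alpha^\delta$. The quantities $j^\circ$ and $T^\circ$ can be observed. Applied to them, the first step of Definition 5.1 is essentially the rule of Hanke and Raus [25].

**Theorem 6.4** *Let $1<q\le2$, $1<\lambda_*<2$, $-1<\nu_*<0$ and $\mathbb E|Z_1|^2<\infty$. Put $\lambda=\lambda_*-1$ and $\nu=\nu_*+1$. Replace $(E,j,T)$ by $(D,j^\circ,T^\circ)$, and the numerator of $\kappa$ in (4) by $q+\nu(2-q)$. Then almost surely the error formula of Theorem 4.1 holds, and the scaling rule satisfies*

$$D(\delta,\hat\alpha)\sim\inf_{\alpha>0}D(\delta,\alpha).$$

**Proof**
Let $S^\circ(\alpha)=J(y)+T^\circ(0,\alpha)$, and let $N^\circ$ be $-T^\circ$ for $y=0$. Then $N^\circ(\delta,\alpha)=\delta^qN^\circ(1,\alpha\delta^{q-2})$. Coordinatewise one sees that $j^\circ=\partial_\alpha T^\circ$ is continuous and nonincreasing. For every $v'$, the subgradient inequality gives

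$$J(y)-J(v')-\frac{\|v'-y\|^2}{2b}\le D+\langle p,y-v'\rangle-\frac{\|v'-y\|^2}{2b}\le D+bj^\circ .$$

Taking the supremum over $v'$ yields (5).

Beyond these facts, the error formula and the proof of Theorem 5.1 need only Lemmas 3.1 and 4.2 and condition (13). We verify them directly. Now $\varpi=\kappa(\lambda+\nu)-1-\nu=(q-1)(1-\nu)>0$.

Consider one coordinate, with data $Y+t\eta$, weight $\omega$ and parameter $a$. Let $v$, $p$ and $e$ be its minimizer, subgradient and Bregman distance. Let $p^\dagger=q\omega|Y|^{q-1}\operatorname{sgn}Y$. The function

$$f=\omega|Y|^q-h(Y+t\eta,a\omega)/a=e-t\eta p+\tfrac a2p^2$$

has $\partial_tf=-\eta p$ and $\partial_af=\frac12p^2$. For $(t,a)$ in a compact set we claim

$$e+p^2+|\eta p|\le C(\omega|Y|^q+\eta^2),\qquad e+p^2+|\eta(p-p^\dagger)|\le C\big((p^\dagger)^2+\omega|\eta|^q\big).\tag{16}$$

The first bound follows from $f\le\omega|Y|^q$. For the second, put $e'=(p-p^\dagger)(v-Y)\ge e$. Since $v-Y=t\eta-ap$, we have

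$$e'+\tfrac a2p^2\le\tfrac a2(p^\dagger)^2+t|\eta(p-p^\dagger)|.$$

From $|p-p^\dagger|\le C\omega|v-Y|^{q-1}$ we get $|\eta(p-p^\dagger)|\le C(\omega|\eta|^q)^{1/q}(e')^{1-1/q}$. Young's inequality finishes the proof of (16).

Insert $Y=s\tau^{-\beta_1}U_1$, $\eta=\tau^{-\beta_0}V_1$ and $\omega=\tau^\mu$, where $0\le s\le1$. For $\tau\ge1$ the first bound has the exponents $\mu-q\beta_1$ and $-2\beta_0$, which are less than $-1$. For $\tau\le1$ the second has the exponents $2\mu_1-2\beta_1$ and $\mu-q\beta_0$, which exceed $-1$. In particular $\beta_1>\beta_0$. By dominated convergence,

$$\Phi_s(t,a)=\int_0^\infty\mathbb E\big[f+\mathbf 1_{\tau\le1}\,t\eta p^\dagger\big]\,d\tau$$

is continuously differentiable in $(t,a)$, with

$$\int_0^\infty\mathbb E\,\tfrac12p^2\,d\tau=\partial_a\Phi_s,\qquad\int_0^\infty\mathbb E\,e\,d\tau=\Phi_s-t\,\partial_t\Phi_s-a\,\partial_a\Phi_s.\tag{17}$$

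A linear substitution in $\tau$ gives, with $c_0,c_1>0$,

$$\Phi_1(0,a)=c_1a^\lambda,\qquad\Phi_0(t,a)=-c_0t^{\kappa(\lambda+\nu)}a^{-\nu},\qquad(\partial_a\Phi_1)(t,at^\kappa)=t^{\theta-\kappa}(\partial_a\Phi_1)(1,a).\tag{18}$$

Given $n$ and an amplitude $m$, put

$$s=\Gamma(n)/m,\qquad t=\delta\varepsilon(n)/m,\qquad a=\alpha\,\omega(n)m^{q-2}.$$

Let $n\to\infty$ while $(s,t,a)$ converges. Lemma 6.2, (16) and Potter's bound show that $D$ and $\alpha j^\circ/a$, divided by $n\omega(n)m^q$, converge to the corresponding integrals in (17). With the same normalization, $S^\circ$ and $N^\circ$ converge to $\Phi_s(0,a)$ and $-\Phi_0(t,a)$.

First choose $n=n_\delta$ with $m=\Gamma(n)=\delta\varepsilon(n)$, so that $s=t=1$. As in Theorem 6.3 we obtain regular variation of $S^\circ$ and $N^\circ$, and Lemma 3.1. We also obtain Case 3 of Lemma 4.2, the lower bound on $D$ again coming from (5). By the last identity in (18), $t^{-\theta}(\Phi_1(t,at^\kappa)-\Phi_1(t,t^\kappa))$ does not depend on $t$. Differentiating at $t=1$ and using (17) gives (13).

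If $\alpha/\alpha_\delta\to\infty$, choose $m=\Gamma(n)$ and $n$ such that $a=1$. Then $n\to\infty$ and $n/n_\delta\to0$, so $(s,t)\to(1,0)$. If $\alpha/\alpha_\delta\to0$, choose $m=\delta\varepsilon(n)$ and $n$ such that $a=1$. Then $n/n_\delta\to\infty$, so $(s,t)\to(0,1)$. In both cases (17) and (18) give the values of $\alpha j^\circ$ and $D$ stated in Lemma 4.2. Those of $T^\circ$ follow by Karamata's theorem as before. ∎

## 7. Conclusion

Bauer's proposal was to assume that a prior with general scaling properties exists, and never to use it in the algorithm. For the problems above this determines more than the order of the best parameter. It determines the error curve up to an additive constant, also for nonsmooth penalties, and with it the asymptotically best parameter and penalty.

There is no conflict with [1], because all results are asymptotic for a fixed solution and a fixed error element. We have proved no rate for the convergence of the error ratio and have not tested the rule numerically. Exponential behavior, and total variation for solutions of bounded variation, remain outside the present theory.
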